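\documentclass[lettersize,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\boldsymbol{E}}
\newcommand{\PP}{\boldsymbol{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cx}{\leq_{\mathrm{cx}}}
\newcommand{\cJ}{\mathcal{J}}
\allowdisplaybreaks

\begin{document}

\title{How should a pool of servers sleep? -- Optimal local strategies and the value of coordination in bufferless systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Switching servers off saves energy, usually at the expense of information freshness. We study this tradeoff in a bufferless pool of $m$ identical non-preemptive servers fed by $k$ Poisson sources, with general processing and setup times. We first consider local strategies, under which a server decides whether and how long to sleep from the source and processing time of its last packet. For every local strategy we construct a two-threshold strategy that consumes the same energy and makes the age of every user stochastically no larger, for all $m$ and $k$. Peak Age of Information (PAoI) ranks the two strategies in the opposite order whenever processing times do not exceed the PAoI. We then compare local strategies with a central controller that sees the entire past and controls sleeping, waking and a common admission gate. For large pools with finite second moments, such a controller can lower a user's average Age of Information (AoI), at the same energy budget, by at most the factor $\max\{1+\sqrt2,\,2+2\kappa\}$. Here $\kappa$ is the mean energy of a setup divided by that of processing a packet. For no $\kappa$ can this factor be reduced.
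\end{abstract}

\section{Introduction}

\subsection{Motivations}

Monitoring and control applications need fresh information, and the servers that extract it from sensor data consume energy even when idle. Letting a server sleep saves this energy, but the server must go through a setup period before it can work again.

Xu, Wu, Huang and Sun \cite{xu} studied this tradeoff for one server. They proposed the Conditional Sleep (CS) scheme, under which the server sleeps only after a short packet. For a single source, they proved that CS has an AoI no larger than that of two standard schemes with the same energy consumption and PAoI. They left open how several servers should coordinate their sleep, and how the sources could cooperate with them.

A pool of servers raises three questions:
\begin{itemize}
\item If each server decides from its own last packet, which rule is best?
\item Does PAoI still fail to distinguish rules that AoI distinguishes?
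\item How much fresher can a central controller keep the users with the same energy?
\end{itemize}
Two obstacles stand in the way. 1) With several servers, packets overtake each other and the start of a service is no longer a regeneration point, so the renewal analysis of \cite{xu} does not apply. 2) A controller can react to the elapsed time of every packet and every setup in progress, so its state space grows with the pool. We avoid computing either the age distribution or the optimal controller. We compare local strategies through a time-reversal argument, and we bound all controllers at once.

\subsection{Key Contributions}

Our results concern Poisson sources and identical non-preemptive servers, where a packet that finds no idle server is lost.
\begin{itemize}
\item \emph{Optimal local strategy:} A server should sleep only if its last packet was shorter than a threshold $b$. It should then begin its setup once a time $c$ has passed since that packet arrived. For each local strategy, some rule of this form, with one pair $(b,c)$ per source, uses the same energy and gives all users stochastically no larger ages (Theorem~\ref{thm:opt}). This holds for any numbers of servers and sources and any distributions with finite means.
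\item \emph{Exact value of coordination:} In large pools with finite second moments, the worst-case AoI ratio between the best local strategy and the best causal controller with a source-blind gate, at the same energy budget, is exactly $\max\{1+\sqrt2,2+2\kappa\}$ (Theorem~\ref{thm:coord}). The upper bound extends to controllers that admit packets by source, provided that the sources may lower their sampling rates and $\kappa$ refers to the cheapest source (Corollary~\ref{cor:aware}).
\item \emph{Two effects of variability:} A packet has a processing time, and a holding time during which its server is unavailable. Conditional sleep makes the two dependent, but we show that this dependence has no effect on the age. With the other distribution fixed, more variable holding times raise the age and more variable processing times lower the AoI (Theorem~\ref{thm:compare}).
\item \emph{Conflict between AoI and PAoI:} With several servers, PAoI is no longer determined by first-order statistics. When processing times do not exceed the PAoI, the strategy that minimizes AoI \emph{maximizes} PAoI among local strategies with the same sleeping probabilities and mean sleeping times (Corollary~\ref{cor:paoi}).
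\end{itemize}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:analysis} develops the queueing analysis, which Section~\ref{sec:local} uses to find the optimal local strategies. Section~\ref{sec:coord} treats coordination. Section~\ref{sec:num} gives an example and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Related Work}\label{sec:related}

\subsection{Sleep-wake Strategies and Information Freshness}

The closest work is \cite{xu}, from which we take the four server states, the energy model and the idea of conditioning sleep on the last processing time. Huang and Gong \cite{huanggong,gonghuang} evaluated several wakeup schemes for one server under the age of synchronization metric. Gong \emph{et al.} \cite{gong} and Bedewy \emph{et al.} \cite{bedewy} optimized the sleep of sensors. The sleeping time $(c-H)^+$ in our optimal strategy is the water-filling rule that Yates \cite{lazy} and Sun \emph{et al.} \cite{sun} found for one source and one server without setups. None of these studies treats a pool of sleeping servers.

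\subsection{Information Freshness in Multi-server Systems}

Kam \emph{et al.} \cite{kam}, Yates \cite{yatespar} and Javani \emph{et al.} \cite{javani} computed the AoI of parallel exponential servers. Akar and Ulukus \cite{akar} recently obtained the age distribution in the multi-source Erlang loss system with exponential service, and noted that its sensitivity to the service distribution appears to be open. Theorem~\ref{thm:compare} splits this sensitivity into two effects and gives the sign of each. Its second part is a finite-server counterpart of a result of Talak \emph{et al.} \cite{talak}, who showed that deterministic service maximizes the AoI with infinitely many servers. In single-channel scheduling, Kadota \emph{et al.} \cite{kadota} showed that a randomized schedule is within a factor of two of optimal. Our upper bound on the value of coordination follows the same plan of comparing memoryless updates with a lower bound based on update rates. These works do not involve setups or idling energy.

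\subsection{Tools from Queueing Theory}

We use the steady state of the Erlang loss system with general holding times \cite{sev,takacs}. Its reversibility is classical \cite{kelly}, as are monotone couplings of multi-server queues \cite{sonderman} and the differentiation of Poisson functionals with respect to their intensity \cite{last}. We prove the versions of these last three tools that we need.

\section{System Model}\label{sec:model}

We describe the pool, the two classes of strategies and the metrics. Table~\ref{tab:notation} lists the main symbols.

\begin{table}[t]
\centering
\begin{tabular}{|c|l|}
\hline
Notation & Meaning\\ \hline\hline
$k$, $m$ & Numbers of sources and servers\\ \hline
$\lambda_i$, $\lambda$ & Sampling rate of source $i$, and $\sum_i\lambda_i$\\ \hline
$H_i$, $F_i$ & Processing time of a source $i$ packet, and its distribution function\\ \hline
$M_i(x)$ & $\E[(x-H_i)^+]=\int_0^xF_i(u)\,du$\\ \hline
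$U$ & Setup time\\ \hline
$J_i$, $W_i$, $V_i$ & Sleep indicator, sleeping time and holding time for a source $i$ packet\\ \hline
$\theta_i$, $w_i$ & $\E[J_i]$ and $\E[J_iW_i]$\\ \hline
$P_B$, $P_{ID}$, $P_{ST}$ & Busy, idling and setup consumption rates, above the sleeping rate\\ \hline
$\rho$, $Z_m(\rho)$ & $\lambda\E[V]$ and $\sum_{n=0}^m\rho^n/n!$\\ \hline
\end{tabular}
\caption{Notation}\label{tab:notation}
\end{table}

\subsection{Queueing System}

Source $i\in\{1,\dots,k\}$ generates packets for user $i$ as a Poisson process of rate $\lambda_i>0$. Each of $m$ identical servers is busy, idle, asleep or in setup. An admitted source $i$ packet goes to an idle server and is delivered after a processing time $H_i>0$. A sleeping server becomes idle after a setup time $U\geq0$. Processing and setup cannot be interrupted. All these times are independent of each other and of the arrivals, and have arbitrary distributions with finite means. The symbols $H$, $V$ and $\theta$ without a subscript refer to a packet that comes from source $i$ with probability $\lambda_i/\lambda$.

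A packet that finds no idle server is lost. This differs from \cite{xu}, where the single server retains the last packet that arrived during its sleep or setup.

\subsection{Local Strategies}

Under a \emph{local strategy}, every packet that finds an idle server is admitted. After processing a source $i$ packet, the server draws $J_i\in\{0,1\}$ and $W_i\geq0$ from a distribution that depends only on $i$ and on the realized $H_i$. If $J_i=0$, it idles until it receives a packet. If $J_i=1$, it first sleeps for time $W_i$ and sets up. All servers use the same rule, and we require $w_i=\E[J_iW_i]<\infty$. The packet thus makes its server unavailable for the \emph{holding time}
\begin{equation}
V_i=H_i+J_i(W_i+U).
\end{equation}
Three local strategies are of particular interest:
\begin{itemize}
\item \emph{Bernoulli Sleep} (BS): $J_i$, $W_i$ and $H_i$ are independent.
\item \emph{Conditional Sleep} (CS) \cite{xu}: $J_i=\one\{H_i<B_i\}$, where the random threshold $B_i$, $W_i$ and $H_i$ are independent.
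\item \emph{Two-threshold Conditional Sleep} (TCS): for constants $b_i\in[0,\infty]$ and $c_i\geq0$, the server sleeps if $H_i<b_i$, stays awake if $H_i>b_i$, and may randomize if $H_i=b_i$. Its sleeping time is $W_i=(c_i-H_i)^+$.
\end{itemize}

\subsection{Coordinated Strategies}

Under a \emph{coordinated strategy}, a controller observes the whole past of the system and may randomize. At any time it can send an idle server to sleep, start the setup of a sleeping server, and open or close a gate in front of the pool. A packet is admitted if the gate is open and some server is idle just before it arrives. The gate is source-blind, i.e., common to all sources. This class contains the local strategies, and also hysteresis timers, wakeups that count arrivals, staggered timetables and rules based on the current ages.

\subsection{Freshness and Energy Metrics}

The age $\Delta_i(t)$ is the time since the generation of the freshest packet delivered to user $i$. For a local strategy we work in steady state. We write $\Delta_i$ for the stationary age, $\E[\Delta_i]\leq\infty$ for the AoI, and $\E[A_i]$ for the PAoI, which is the average value of the age just before its drops.

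We measure consumption above the level of a sleeping server, since no strategy can save that level. A server then consumes at rates $P_B,P_{ID},P_{ST}>0$ when busy, idle and in setup, and at rate zero when asleep. The mean rate of the whole pool is $\E[P]$. For a coordinated strategy, $\E[\Delta_i]$ and $\E[P]$ denote the upper limits, as $T\to\infty$, of the expected averages over $[0,T]$. We set
\begin{equation}
e_B=P_B\E[H],\qquad e_{ST}=P_{ST}\E[U],\qquad \kappa=e_{ST}/e_B.
\end{equation}

\section{Queueing Analysis}\label{sec:analysis}

We first collect the quantities that have closed forms, and then compare full age distributions.

\subsection{Closed-form Expressions}

Under a local strategy, the unavailable servers form an Erlang loss system with holding time $V$. We use the following classical fact \cite{sev,takacs}, writing $Z_m$ for $Z_m(\rho)$.

\smallskip
\noindent\textbf{Erlang's steady state.} \emph{Exactly $n\leq m$ servers are unavailable with probability $\rho^n/(n!Z_m)$. Given $n$, their remaining holding times are independent with density $\PP(V>x)/\E[V]$.}
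\smallskip

Packets are therefore admitted at rate $r=\lambda Z_{m-1}/Z_m$, and source $i$ packets at rate $r_i=r\lambda_i/\lambda$.

\begin{prop}\label{prop:closed}
Under any local strategy,
\begin{align}
\E[P]&=r(e_B+\theta e_{ST})+P_{ID}(m-r\E[V]),\label{eq:power}\\
\E[A_i]&=\frac{1/r_i+\E[H_iG_i(H_i)]}{\E[G_i(H_i)]},\label{eq:paoi}
\end{align}
where $G_i(x)$ is the value of $\PP(\Delta_i>x)$ under the same strategy with $m-1$ servers, and $G_i\equiv1$ if $m=1$. If $V\geq c$ almost surely, then for $0\leq x\leq c$,
\begin{equation}
\PP(\Delta_i>x)=\frac{Z_m(\rho-\lambda_iM_i(x))}{Z_m(\rho)}\leq e^{-r_iM_i(x)}.\label{eq:tail}
\end{equation}
\end{prop}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:closed}.
\end{IEEEproof}

Since $\E[V_i]=\E[H_i]+w_i+\theta_i\E[U]$, the energy consumption depends on the strategy only through the numbers $\theta_i$ and $w_i$. The remaining freedom can be used to reduce the age.

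\subsection{Comparison of Age Distributions}

Recall that $X\cx Y$ means $\E[\phi(X)]\leq\E[\phi(Y)]$ for every convex $\phi$. Equivalently, the means are equal and $\E[(X-z)^+]\leq\E[(Y-z)^+]$ for all $z$.

\begin{thm}\label{thm:compare}
Consider two pools with the same $m$ and sampling rates, both admitting every packet that finds an idle server. Source $l$ packets carry i.i.d.\ pairs of processing and holding times, $(H_l,V_l)$ in the first pool and $(H_l',V_l')$ in the second. The two entries of a pair may be arbitrarily dependent, have finite means, and satisfy $0<H_l\leq V_l$ and $0<H_l'\leq V_l'$. Fix a user $i$.
\begin{enumerate}
\item[(a)] If $H_i\overset{d}{=}H_i'$ and $V_l\cx V_l'$ for all $l$, then $\PP(\Delta_i>t)\leq\PP(\Delta_i'>t)$ for all $t$.
\item[(b)] If $H_i\cx H_i'$ and $V_l\overset{d}{=}V_l'$ for all $l$, then $\E[\Delta_i]\geq\E[\Delta_i']$.
\end{enumerate}
\end{thm}
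\begin{IEEEproof}
The proof is in Appendix~\ref{app:compare}.
\end{IEEEproof}

Applying (a) in both directions shows that the age distribution depends only on the marginal distributions of $H_i$ and $V_1,\dots,V_k$.

The reason behind (a) is as follows. The age exceeds $t$ when no source $i$ packet both arrives and is delivered in a window of length $t$. Take one holding interval and cut the window at a point inside it. Given the intervals that cover the cut, the two halves are independent, and both must lack a delivery. Extending the interval to the right makes this more likely in the right half. By time reversal, extending it to the left does the same in the left half. The two probabilities multiply, so the harm done by the interval is convex in its length.

\section{Optimal Local Strategies}\label{sec:local}

\subsection{Optimality of Two Thresholds}

\begin{thm}\label{thm:opt}
For every local strategy there is a TCS strategy with the same $\theta_l$ and $w_l$ for all $l$. For every $m$ and all sampling rates, the two strategies have the same energy consumption rate, and
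\[
\PP(\Delta_i^{TCS}>t)\leq\PP(\Delta_i>t)\quad\text{for all users $i$ and all $t\geq0$.}
\]
\end{thm}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:opt}.
\end{IEEEproof}

The matching TCS strategy is explicit: $b_l$ is the $\theta_l$-quantile of $H_l$, and $c_l$ solves $\E[J_l(c_l-H_l)^+]=w_l$. It improves all users and all nondecreasing age penalties at once. Hence, when energy is minimized over local strategies subject to bounds on the users' AoI, age quantiles or violation probabilities, nothing is lost by searching only over two parameters per source.

The comparison of CS with BS, proved in \cite{xu} for the mean age with one source and one server, also has a counterpart for pools.

\begin{cor}\label{cor:cs}
Let CS and BS have the same sleeping probabilities and the same distributions of $W_l$. For every $m$ and $k$, they consume the same energy, and every user's age is stochastically no larger under CS.
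\end{cor}
\begin{IEEEproof}
The holding times have equal means. Let $\phi(x)=(x-z)^+$ and $D(h)=\E[\phi(h+W_l+U)]-\phi(h)$, which is nondecreasing. Under both strategies $\E[\phi(V_l)]=\E[\phi(H_l)]+\E[J_lD(H_l)]$. Under CS, $\PP(J_l=1\mid H_l=h)$ is nonincreasing in $h$, so Chebyshev's association inequality gives $\E[J_lD(H_l)]\leq\theta_l\E[D(H_l)]$. The right side is the value under BS. Now apply (\ref{eq:power}) and Theorem~\ref{thm:compare}(a).
\end{IEEEproof}

\subsection{The Opposite Ranking under PAoI}

For $m=1$, Equation (\ref{eq:paoi}) reduces to $1/r_i+\E[H_i]$, so strategies with the same $\theta_l$ and $w_l$ tie, as in \cite{xu}. With more servers the tie can break against TCS.

\begin{cor}\label{cor:paoi}
In the setting of Theorem~\ref{thm:opt}, suppose that $H_i\leq\E[A_i^{TCS}]$ almost surely. This holds, for example, if $H_i\leq1/r_i$ almost surely. Then $\E[A_i^{TCS}]\geq\E[A_i]$.
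\end{cor}
\begin{IEEEproof}
Let $a=\E[A_i^{TCS}]$, so that $a\geq1/r_i$ by (\ref{eq:paoi}). Theorem~\ref{thm:opt} with $m-1$ servers gives $G_i^{TCS}\leq G_i$. Therefore
\[
1/r_i=\E[(a-H_i)G_i^{TCS}(H_i)]\leq\E[(a-H_i)G_i(H_i)],
\]
which by (\ref{eq:paoi}) says that $\E[A_i]\leq a$.
\end{IEEEproof}

Under TCS the other servers are more likely to deliver a fresher packet while a given packet is being processed. Fewer packets then cause an age drop, and the remaining peaks are higher on average. Section~\ref{sec:num} shows that both rankings can be strict.

\section{The Value of Coordination}\label{sec:coord}

We now compare local strategies with all coordinated ones. For $q\in(0,1]$, let $u_0=(1-q)/q$ and define
\begin{equation}
y_q(u)=\begin{cases}1-qu,&0\leq u\leq u_0,\\ qe^{-(u-u_0)},&u>u_0,\end{cases}
\qquad
\underline{\Delta}_i(q)=\int_0^\infty y_q(\lambda_iM_i(x))\,dx.
\end{equation}
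Also let
\begin{equation}
\Gamma(\kappa)=\max\{1+\sqrt2,\;2+2\kappa\}.
\end{equation}

\begin{thm}\label{thm:coord}
Fix an energy budget $\bar P>0$ and let $q=\min\{1,\bar P/(\lambda e_B+P_{ID})\}$.
\begin{enumerate}
\item[(a)] Every coordinated strategy with $\E[P]\leq\bar P$, on any number of servers, has $\E[\Delta_i]\geq\underline{\Delta}_i(q)$ for all $i$.
\item[(b)] Suppose that $H$ and $U$ have finite second moments. For each $\epsilon>0$ and all sufficiently large $m$, some TCS strategy on $m$ servers has $\E[P]\leq\bar P$ and
\[
\E[\Delta_i]\leq\Gamma(\kappa)\,\underline{\Delta}_i(q)+\epsilon\quad\text{for all $i$.}
\]
\item[(c)] The factor is exact for every $\kappa\geq0$. For each $\gamma<\Gamma(\kappa)$, there is a single-source system with this $\kappa$ and bounded $H$ and $U$, and a coordinated strategy for it, with the following property. Every local strategy on any number of servers that consumes no more energy has at least $\gamma$ times its AoI.
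\end{enumerate}
\end{thm}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:coord}.
\end{IEEEproof}

The proof of (b) gives the finer factor $2\max\{1+q,1+\kappa\}/(1+q^2)$, which displays the three advantages of a controller. It can space the updates evenly, which is worth $2/(1+q^2)$. It can avoid having several servers idle at once, which is worth $1+q$. It can skip packets without paying for a setup, which is worth $1+\kappa$. The last two save different parts of the energy, so only the larger of them counts. The first two together are worth most at $q=\sqrt2-1$, where their product is $1+\sqrt2$.

The examples in (c) have rare but very long packets, which force a local strategy to use many servers. The example for $1+\sqrt2$ never closes the gate, while the one for $2+2\kappa$ relies on the gate and on cheap idling.

A controller could also keep a separate gate for each source. A fixed choice of sampling rates is enough to compete with it.

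\begin{cor}\label{cor:aware}
Suppose that $H$ and $U$ have finite second moments, and let $\kappa'=e_{ST}/(P_B\min_i\E[H_i])$. Take any coordinated strategy with one gate per source, energy consumption rate $\bar P$ and finite AoI values $\tau_1,\dots,\tau_k$. There are sampling rates $\lambda_i'\leq\lambda_i$ such that, for each $\epsilon>0$ and all sufficiently large $m$, some TCS strategy has $\E[P]\leq\bar P$ and $\E[\Delta_i]\leq\Gamma(\kappa')\tau_i+\epsilon$ for all $i$.
\end{cor}
\begin{IEEEproof}
The proof is at the end of Appendix~\ref{app:coord}.
\end{IEEEproof}

\section{Numerical Study}\label{sec:num}

Take $m=2$, $k=1$, $\lambda=1$ and $U=1$, and let $H$ equal $1$ or $4$ with equal probabilities. Table~\ref{tab:num} compares three local strategies. Each sleeps for two time units after half of the packets, so all three consume the same energy.

The PAoI follows from (\ref{eq:paoi}). For the AoI, let $R_1\leq R_2$ be the remaining holding times in steady state, taken as zero for idle servers. Put $S_1=R_1+X_1$ and $S_2=\max\{S_1,R_2\}+X_2$, with independent unit exponentials $X_1,X_2$. A server cannot be reused before it has delivered, so the age is distributed as $\min\{S_1+H^{(1)},S_2+H^{(2)}\}$, with independent copies of $H$.

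\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Strategy & Equally likely values of $V$ & AoI & PAoI\\ \hline\hline
TCS with $b=2$, $c=3$ & $4$ & \textbf{3.974} & 5.294\\ \hline
BS & $1,4,4,7$ & 4.162 & 5.273\\ \hline
Sleep after long packets & $1,7$ & 4.414 & \textbf{5.252}\\ \hline
\end{tabular}
\caption{Analytical values for three strategies with equal energy consumption}\label{tab:num}
\end{table}

The two metrics order the strategies in opposite ways. Choosing among them by PAoI would raise the AoI by $11\%$ and save no energy.

\section{Conclusion and Future Research}\label{sec:concl}

In a bufferless pool with Poisson sources, two thresholds per source describe the optimal local strategies for all users and all nondecreasing age penalties. PAoI can favor the opposite design. In large pools with finite second moments, the worst-case gain from a controller with a source-blind gate is exactly $\max\{1+\sqrt2,2+2\kappa\}$.

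We have not found the optimal controller itself, or the value of coordination for a fixed small pool. Pools that hold a packet while the servers sleep also remain open, since the time reversal that we use is not available there.

\appendices

\section{Proof of Proposition~\ref{prop:closed}}\label{app:closed}

An admitted packet causes mean processing and setup energy $e_B+\theta e_{ST}$. By Little's law, the mean number of idle servers is $m-r\E[V]$. This gives (\ref{eq:power}).

Condition Erlang's steady state on having an idle server, and remove that server. What remains is the steady state of the pool with $m-1$ servers. Poisson arrivals see the steady state. Hence, while an admitted packet holds its server, the other servers evolve as a stationary pool of size $m-1$.

A source $i$ packet with processing time $h$ causes an age drop if no source $i$ packet admitted after it is delivered first. By the previous paragraph, this has probability $G_i(h)$. Packets that cause drops therefore have rate $r_i\E[G_i(H_i)]$ and mean processing time $\E[H_iG_i(H_i)]/\E[G_i(H_i)]$. A peak is the gap between the generation times of two consecutive such packets plus the processing time of the second. This gives (\ref{eq:paoi}).

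Now let $x\leq c$, and let $N$ count the source $i$ packets admitted in $(0,x]$ and delivered by time $x$. Then $\PP(\Delta_i>x)=\PP(N=0)$. A server taken in $(0,x]$ is not released by time $x$, so $N\leq m$. Applying the conditioning argument $n\leq m$ times, extra arrivals inserted at $0<s_1<\dots<s_n\leq x$ are all admitted with probability
\[
\frac{Z_{m-1}}{Z_m}\cdot\frac{Z_{m-2}}{Z_{m-1}}\cdots\frac{Z_{m-n}}{Z_{m-n+1}}=\frac{Z_{m-n}}{Z_m}.
\]
By the Mecke formula \cite{last}, $\E\binom{N}{n}$ is the integral of this probability against $\prod_j\lambda_iF_i(x-s_j)\,ds_j$. Inclusion--exclusion then gives
\[
\PP(N=0)=\sum_{n=0}^m\frac{(-\lambda_iM_i(x))^n}{n!}\frac{Z_{m-n}}{Z_m}.
\]
Since $Z_m'=Z_{m-1}$, Taylor's formula gives the equality in (\ref{eq:tail}). Finally, $\lambda_iM_i(x)\leq\lambda c\leq\rho$. The function $(\log Z_m)'(u)=1-u^m/(m!Z_m(u))$ is nonincreasing on $[0,\rho]$ and equals $r/\lambda$ at $\rho$. Integrating it from $\rho-\lambda_iM_i(x)$ to $\rho$ gives the inequality. \hfill\IEEEQED

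\section{Proof of Theorem~\ref{thm:compare}}\label{app:compare}

We call the triple $(l,h,v)$ of a packet's source, processing time and holding time its \emph{mark}.

\subsection{Monotonicity in the Release Times}

\begin{lem}\label{lem:mono}
Start the pool at time $0$ with its servers unavailable until times $a_1,\dots,a_m\in[0,\infty]$. Consider the source $i$ packets admitted afterwards. The first time at which one of them is delivered, and the first time at which one of them releases its server, are both stochastically nondecreasing in each $a_j$.
\end{lem}
\begin{IEEEproof}
Give the $n$th admitted packet the mark $(l_n,h_n,v_n)$ from an i.i.d.\ sequence, and let $X_n$ be independent exponentials of rate $\lambda$. The admission times can be constructed by $S_0=0$ and $S_n=\max\{S_{n-1},R_n\}+X_n$. Here $R_n$ is the $n$th smallest of $a_1,\dots,a_m,S_1+v_1,\dots,S_{n-1}+v_{n-1}$. By induction, every $S_n$ is nondecreasing in every $a_j$. So are the minima of $S_n+h_n$ and of $S_n+v_n$ over $\{n:l_n=i\}$.
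\end{IEEEproof}

\subsection{A Formula for the Age Tail}

Fix $t>0$. A \emph{job} $x=(s,l,h,v)$ is an admission time together with a mark. It occupies the interval $[s,s+v)$. Call it \emph{useful} if $l=i$, $s>0$ and $s+h\leq t$. For a finite set $\omega$ of jobs, let $\chi(\omega)$ be $1$ if $\omega$ has no useful job and $0$ otherwise. By stationarity, $\PP(\Delta_i>t)$ is the probability that no admitted job is useful.

Let $\mu$ be the distribution of a mark and $\nu(dx)=\lambda\,ds\,\mu(dl,dh,dv)$. For a set $\mathcal{A}$ of jobs with finite $\nu$-measure and a bounded function $g$, define
\[
\langle g(\omega)\rangle_{\omega\subset\mathcal{A}}=\sum_{n\geq0}\frac1{n!}\int_{\mathcal{A}^n}g(\{x_1,\dots,x_n\})\,\nu(dx_1)\cdots\nu(dx_n).
\]
A bracket over a disjoint union equals the iterated bracket over its parts. Let $n_\omega(u)$ be the number of intervals of $\omega$ that contain $u$. For a time interval $I$, put
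\[
f_I(\omega)=\one\{n_\omega\leq m\text{ a.e.\ on }I\}\exp\Big(-\lambda\int_I\one\{n_\omega(u)<m\}\,du\Big).
\]

Suppose that the pool starts at time $z$ with a set $\xi$ of at most $m$ intervals in progress. The jobs admitted in $(z,z']$ form a point process $\eta$ with intensity $\lambda\one\{n_{\xi\cup\eta}(u-)<m\}$ and independent marks. The likelihood formula for point processes \cite[Ch.~7]{daley} therefore gives
\begin{equation}
\E[g(\eta)]=\langle g(\eta)f_{[z,z']}(\xi\cup\eta)\rangle_{\eta\subset\{z<s\leq z'\}}.\label{eq:lik}
\end{equation}

The jobs with $s\leq0<s+v$ have $\nu$-measure $\rho$, and their end times have intensity $\lambda\PP(V>u)\,du$. Erlang's steady state thus says that the release times at time $0$ are distributed according to the bracket over these jobs, restricted to at most $m$ jobs and divided by $Z_m$. Let $\cJ=\{s\leq t,\ s+v>0\}$, which has $\nu$-measure $\lambda t+\rho$. Together with (\ref{eq:lik}), this yields
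\begin{equation}
\PP(\Delta_i>t)=Z_m^{-1}\langle\chi(\omega)f_{[0,t]}(\omega)\rangle_{\omega\subset\cJ}.\label{eq:window}
\end{equation}

\subsection{Separating Processing Times from Holding Times}

Let $\mu$ and $\mu'$ be the mark distributions of the two pools, and use the mixture $(1-\alpha)\mu+\alpha\mu'$, $\alpha\in[0,1]$, in all brackets. In both parts of the theorem $\E[V]=\E[V']$, so $Z_m$ does not depend on $\alpha$. Write $Q_\alpha(t)$ for (\ref{eq:window}). For $a<d$, define
\[
\psi_t(a,d)=\langle\chi(\omega)f_{[0,t]}(\omega\cup\{[a,d)\})\rangle_{\omega\subset\cJ}.
\]
This function is bounded by $e^{\lambda t+\rho}$ and depends on $[a,d)$ only through its intersection with $[0,t]$, up to endpoints.

The $n$th term of the bracket in (\ref{eq:window}) is a polynomial in $\alpha$ whose derivative is at most $2(\lambda t+\rho)^n/(n-1)!$ in absolute value. We may therefore differentiate term by term:
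\[
\frac{\partial Q_\alpha(t)}{\partial\alpha}=\frac{\lambda}{Z_m}\int(\mu'-\mu)(dl,dh,dv)\int_{-v}^{t}\chi(\{(s,l,h,v)\})\,\psi_t(s,s+v)\,ds.
\]
A source $i$ job fails to be useful if $s\leq0$, or if $s>(t-h)^+$. In the second case $s+v\geq s+h>t$, so $\psi_t(s,s+v)=\psi_t(s,t)$ does not depend on $v$. Define
\[
\Psi_l(a,d)=\begin{cases}\psi_t(a,d)\one\{a\leq t,\ d>0\},&l\neq i,\\ \psi_t(a,d)\one\{a\leq0,\ d>0\},&l=i,\end{cases}
\]
and
\[
\Phi_l(v)=\int_{\mathbb{R}}\Psi_l(s,s+v)\,ds,\qquad\Lambda_t(h)=\int_{(t-h)^+}^t\psi_t(s,t)\,ds.
\]
The inner integral in the derivative equals $\Phi_l(v)+\one\{l=i\}\Lambda_t(h)$. Hence
\begin{equation}
Z_m\frac{\partial Q_\alpha(t)}{\partial\alpha}=\sum_{l=1}^k\lambda_l\big(\E[\Phi_l(V_l')]-\E[\Phi_l(V_l)]\big)+\lambda_i\big(\E[\Lambda_t(H_i')]-\E[\Lambda_t(H_i)]\big).\label{eq:deriv}
\end{equation}

\subsection{Proof of Part (a)}

We claim that for all $a<a'<d<d'$,
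\begin{equation}
\Psi_l(a,d')+\Psi_l(a',d)\geq\Psi_l(a,d)+\Psi_l(a',d').\label{eq:submod}
\end{equation}
If $a'\leq0$, replacing $a$ by $a'$ changes no term. If $d\geq t$, replacing $d$ by $d'$ changes no term. Equality holds in both cases, so assume $0<a'<d<t$ and choose $z\in(a',d)$. Split $\cJ$ into
\[
\cJ_-=\{0<s+v\leq z\},\qquad\cJ_0=\{s\leq z<s+v\},\qquad\cJ_+=\{z<s\leq t\}.
\]
We have $f_{[0,t]}=f_{[0,z]}f_{[z,t]}$. Jobs in $\cJ_-$ affect only the first factor, and jobs in $\cJ_+$ only the second. Each of the four intervals in (\ref{eq:submod}) covers $z$. It enters the first factor only through its left end, and the second only through its right end. Hence, for any such interval $[a,d)$,
\begin{equation}
\psi_t(a,d)=\big\langle\one\{|\xi|\leq m-1\}\,\chi(\xi)\,L(\xi,a)\,R(\xi,d)\big\rangle_{\xi\subset\cJ_0},\label{eq:cut}
\end{equation}
where
\begin{align*}
L(\xi,a)&=\langle\chi(\eta)f_{[0,z]}(\xi\cup\eta\cup\{[a,z)\})\rangle_{\eta\subset\cJ_-},\\
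R(\xi,d)&=\langle\chi(\eta)f_{[z,t]}(\xi\cup\eta\cup\{[z,d)\})\rangle_{\eta\subset\cJ_+}.
\end{align*}

Start a pool at time $z$ with servers unavailable until $d$ and until the end times of $\xi$. By (\ref{eq:lik}), $R(\xi,d)$ is the probability that it delivers no newly admitted source $i$ packet by time $t$. By Lemma~\ref{lem:mono}, $R(\xi,d)$ is nondecreasing in $d$.

For $L$, reflect time by $u\mapsto z-u$. This sends the job $(s,l,h,v)$ to $(z-s-v,l,h,v)$, preserves $\nu$, and maps $\cJ_-$ onto the jobs that start in $[0,z)$. A job in $\cJ_-$ has $s+h\leq s+v\leq z<t$. It is therefore useful exactly when $l=i$ and $s>0$, that is, when it is a source $i$ job whose reflection ends before time $z$. Start a pool at time $0$ with servers unavailable until $z-a$ and until the reflected start times of $\xi$. By (\ref{eq:lik}), $L(\xi,a)$ is the probability that no newly admitted source $i$ packet releases its server before time $z$. By Lemma~\ref{lem:mono}, $L(\xi,a)$ is nonincreasing in $a$.

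It follows that $(L(\xi,a)-L(\xi,a'))(R(\xi,d')-R(\xi,d))\geq0$. The same holds with $L(\xi,a)\one\{a\leq0\}$ in place of $L(\xi,a)$. Integrating as in (\ref{eq:cut}) proves (\ref{eq:submod}) for $l\neq i$ and for $l=i$.

Now take $(a,a',d,d')=(s-\delta,s,s+v,s+v+\delta)$ in (\ref{eq:submod}) and integrate over $s\in\mathbb{R}$. This gives
\[
\Phi_l(v+2\delta)+\Phi_l(v)\geq2\Phi_l(v+\delta)\quad\text{for all }v,\delta>0.
\]
Also $0\leq\Phi_l(v)\leq e^{\lambda t+\rho}(t+v)$. A locally bounded midpoint convex function is convex, so $\Phi_l$ is convex on $(0,\infty)$. Under the assumptions of (a), the sum in (\ref{eq:deriv}) is thus nonnegative and the last term vanishes. Hence $Q_0(t)\leq Q_1(t)$.

\subsection{Proof of Part (b)}

Now the sum in (\ref{eq:deriv}) vanishes. For $0<a<t$, apply the decomposition (\ref{eq:cut}) to $\psi_t(a,t)$ with $z=a$. The factor $L$ does not depend on $t$, and $\chi(\xi)$ is nonincreasing in $t$. The factor $R$ is the probability of no new source $i$ delivery by time $t$ when one server is never released, so it is nonincreasing in $t$ as well. Thus $\psi_t(a,t)$ is nonincreasing in $t$. It is at most $Z_{m-1}$, because $L,R\leq1$ and $\cJ_0$ has measure $\rho$.

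For $\beta>0$, the substitution $t=a+y$ gives
\[
\int_0^\infty e^{-\beta t}\Lambda_t(h)\,dt=\int_0^h\Big(\int_0^\infty e^{-\beta(a+y)}\psi_{a+y}(a,a+y)\,da\Big)dy.
\]
The inner integral is bounded and nonincreasing in $y$, so the left side is concave in $h$. By (\ref{eq:deriv}) and $H_i\cx H_i'$, we get $\int_0^\infty e^{-\beta t}Q_1(t)\,dt\leq\int_0^\infty e^{-\beta t}Q_0(t)\,dt$. Letting $\beta\downarrow0$ proves (b). \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

Fix a source and drop its index. Let $(J,W)$ be the decision of the given strategy. Choose $b$ and the randomization at $H=b$ so that the TCS indicator $J^*$ has mean $\theta$. If $\theta=0$, the two holding times coincide. Otherwise $c\mapsto\E[J^*(c-H)^+]$ grows continuously from $0$ to $\infty$, and we choose $c$ so that it equals $w$. The TCS holding time $V^*$ then has the same mean as $V$. By (\ref{eq:power}) and Theorem~\ref{thm:compare}(a), it remains to prove $\E[\phi(V^*)]\leq\E[\phi(V)]$ for each $\phi(x)=(x-z)^+$.

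Let $g(y)=\E[\phi(y+U)]$, and let $\eta$ be its right derivative at $c$. The convex function $g(y)-\eta y$ is minimized over $y\geq h$ at $\max\{h,c\}$. Hence, for all $W\geq0$,
\[
g(h+W)-\eta W-\phi(h)\geq D(h):=g(\max\{h,c\})-\eta(c-h)^+-\phi(h),
\]
with equality at $W=(c-h)^+$. Since $U$ is independent of $(H,J,W)$,
\begin{align*}
\E[\phi(V)]&\geq\E[\phi(H)]+\eta w+\E[JD(H)],\\
\E[\phi(V^*)]&=\E[\phi(H)]+\eta w+\E[J^*D(H)].
\end{align*}
The function $D$ is continuous with right derivative $g'_+(\max\{h,c\})-\phi'_+(h)$. This is nonnegative because $U\geq0$ and $\phi$ is convex. If $\theta=1$, then $J=J^*$. If $\theta<1$, then $b$ is finite and $(J-J^*)(D(H)-D(b))\geq0$ pointwise. Since $\E[J]=\E[J^*]$, in both cases $\E[JD(H)]\geq\E[J^*D(H)]$. \hfill\IEEEQED

\section{Proofs of Theorem~\ref{thm:coord} and Corollary~\ref{cor:aware}}\label{app:coord}

\subsection{Lower Bound for Coordinated Strategies}

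Let $p(s)$ be the probability that the gate is open and some server is idle just before time $s$. Source $i$ packets are admitted at expected rate $\lambda_ip(s)$, and a packet's processing time is independent of its admission. For any $\ell<T$, the expected energy used in $[0,T]$ is thus at least
\[
\big(\lambda P_B\E[\min\{H,\ell\}]+P_{ID}\big)\int_0^{T-\ell}p(s)\,ds.
\]
Letting $T\to\infty$ and then $\ell\to\infty$ gives
\begin{equation}
\limsup_{T\to\infty}\frac1T\int_0^Tp(s)\,ds\leq q.\label{eq:q}
\end{equation}

Attach a processing time to every arrival, admitted or not. Fix $t>x\geq z\geq0$, and call a source $i$ arrival at time $s$ \emph{quick} if its processing time is at most $t-s$. We have $\Delta_i(t)>x$ if no quick arrival is admitted in $[t-x,t-z]$ and no quick arrival occurs in $(t-z,t]$. The second event has probability $e^{-\lambda_iM_i(z)}$. It is independent of the first, because the controller is causal. Applying the union bound to the first event gives
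\[
\PP(\Delta_i(t)>x)\geq e^{-\lambda_iM_i(z)}\Big(1-\lambda_i\int_z^xF_i(a)\,p(t-a)\,da\Big).
\]
Averaging over $t$ and using (\ref{eq:q}),
\begin{equation}
\liminf_{T\to\infty}\frac1T\int_0^T\PP(\Delta_i(t)>x)\,dt\geq e^{-\lambda_iM_i(z)}\big(1-q\lambda_i(M_i(x)-M_i(z))\big).\label{eq:lb}
\end{equation}
Choose $z\in[0,x]$ with $\lambda_iM_i(z)=(\lambda_iM_i(x)-u_0)^+$. The right side becomes $y_q(\lambda_iM_i(x))$. Integrating over $x$ and applying Fatou's lemma proves (a).

\subsection{Upper Bound for Local Strategies}

Let $\pi_j$ be the stationary probability that $j$ servers are idle under a local strategy, and let $\iota=\sum_jj\pi_j$. Erlang's steady state and Little's law give
\begin{equation}
\frac{\pi_{j+1}}{\pi_j}=\frac{m-j}{\rho}\quad(0\leq j<m),\qquad\frac r\lambda=1-\pi_0=\frac{m-\iota}{\rho}.\label{eq:idle}
\end{equation}

Fix $\sigma\in(0,1)$. For large $m$, use TCS with all $b_i=\infty$ and all $c_i=c$, so that $V=\max\{H,c\}+U$. Choose $c$ so that $\rho=m/\sigma$. Then $c\to\infty$ as $m\to\infty$. By (\ref{eq:idle}), $\pi_{j+1}\leq\sigma\pi_j$, so $\iota$ is at most the geometric mean value $\sigma/(1-\sigma)$. Consequently $r\leq\lambda\sigma$, $r\to\lambda\sigma$, and
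\begin{equation}
\E[P]\leq\lambda\sigma(e_B+e_{ST})+P_{ID}\frac{\sigma}{1-\sigma}.\label{eq:ubP}
\end{equation}
We next show that
\begin{equation}
\limsup_{m\to\infty}\E[\Delta_i]\leq\int_0^\infty e^{-\sigma\lambda_iM_i(x)}\,dx.\label{eq:ubA}
\end{equation}
Split $\int_0^\infty\PP(\Delta_i>x)\,dx$ at $c$ and $c^2$, and note that $M_i(x)\geq x-\E[H_i]$. By (\ref{eq:tail}), the first part is at most $\int_0^\infty e^{-r_iM_i(x)}dx$, which converges to the right side of (\ref{eq:ubA}). The second part is at most $c^2e^{-r_iM_i(c)}\to0$.

For the third part, $\Delta_i$ is distributed as the first delivery time of a source $i$ packet admitted after time $0$. By Lemma~\ref{lem:mono}, this time grows stochastically if we keep only the server that is released first. Since $H+U\leq V\leq c+H+U$, its release time $R$ satisfies
\[
\PP(R>c+x)\leq\frac{\E[(V-c-x)^+]}{\E[V]}\leq\frac{\E[(H+U-x)^+]}{\E[H+U]}.
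\]
The right side is integrable in $x$, by the second moment assumption. The kept server then handles a geometric number $N$ of packets up to and including the first one from source $i$. Each takes an exponential wait plus at most $c+H+U$. Thus $\Delta_i$ is stochastically at most $c(N+1)+Y$, where the distribution of $(N,Y)$ does not depend on $m$ and $\E[Y]<\infty$. The third part is therefore at most $c\,\E[(N+1-c/2)^+]+\E[(Y-c^2/2)^+]\to0$. This proves (\ref{eq:ubA}).

We now compare (\ref{eq:ubA}) with the lower bound. For $0<\sigma<q$, we claim that
\begin{equation}
\int_0^\infty e^{-\sigma\lambda_iM_i(x)}\,dx\leq C\,\underline{\Delta}_i(q),\qquad C=\frac{2q}{\sigma(1+q^2)}.\label{eq:ratio}
\end{equation}
Let $g(u)=Cy_q(u)-e^{-\sigma u}$. Since $\int_0^\infty y_q=(1+q^2)/(2q)$, we have $\int_0^\infty g=0$. The logarithmic derivative of $y_q$ is at most $-q$, so $y_q(u)e^{\sigma u}$ is strictly decreasing. Hence $g$ is positive before some $u^*>0$ and negative after it. Let $x^*$ solve $\lambda_iM_i(x^*)=u^*$. Then $F_i(x^*)>0$, and $g(\lambda_iM_i(x))(F_i(x^*)-F_i(x))\geq0$ for all $x$. Therefore
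\[
\lambda_iF_i(x^*)\int_0^\infty g(\lambda_iM_i(x))\,dx\geq\int_0^\infty g(\lambda_iM_i(x))\,\lambda_iF_i(x)\,dx=\int_0^\infty g(u)\,du=0,
\]
which proves (\ref{eq:ratio}).

Finally, take $\sigma=q/\max\{1+q,1+\kappa\}$. Then $\sigma/(1-\sigma)\leq q$ and $\sigma(e_B+e_{ST})\leq qe_B$, so (\ref{eq:ubP}) gives $\E[P]\leq q(\lambda e_B+P_{ID})\leq\bar P$. Moreover,
\[
C=\frac{2\max\{1+q,1+\kappa\}}{1+q^2}\leq\Gamma(\kappa),
\]
because $2(1+q)/(1+q^2)$ has maximum $1+\sqrt2$, attained at $q=\sqrt2-1$. This proves (b).

\subsection{Exactness of the Factor}

Fix $\kappa\geq0$ and $q\in(0,1)$, and let $u_0=(1-q)/q$. For small $\delta>0$, take one source with $\lambda=1$ and let $\ell=e^{1/\delta}$. Let $H=\ell$ with probability $\delta^2/\ell$, and $H=\delta$ otherwise. Then $h:=\E[H]\to0$ as $\delta\to0$. Set $U=\kappa h$ and $P_B=P_{ST}=1$, so that $e_{ST}/e_B=\kappa$. The controller uses $n=\lceil\ell/u_0\rceil+1$ servers in one of two systems.
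\begin{itemize}
\item \emph{System I:} $P_{ID}=1$. Every server sleeps after its packet, and a new setup starts $u_0-U$ after each admission. The energy consumption rate is $q+q(1+\kappa)h$.
\item \emph{System II:} $P_{ID}=\delta h/n$. No server sleeps, and the gate is closed for time $u_0$ after each admission. The energy consumption rate is at most $h(q+\delta)$.
\end{itemize}
In both systems at most $n-1$ servers are busy at once. Admissions form a renewal process whose gap is $u_0$ plus a unit exponential, with mean $1/q$ and variance $1$. Counting only the short packets, the renewal reward theorem bounds the controller's AoI by
\begin{equation}
\frac{1+q^2}{2q}+o(1)\quad\text{as }\delta\to0.\label{eq:ctrl}
\end{equation}

Consider any sequence $\delta\to0$ and any local strategies, on $m=m(\delta)$ servers, that consume no more energy than the controller. We bound the lower limit of their AoI from below. We may pass to subsequences and assume that the AoI stays bounded.

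In System I we have $r=1-\pi_0\leq\iota\leq q+o(1)$. In System II, (\ref{eq:power}) gives $r(1+\kappa\theta)\leq q+\delta$. In both, $r\leq q+o(1)$. Since $\pi_1\leq r$, (\ref{eq:idle}) also gives
\begin{equation}
\rho/m\geq(1-r)/r.\label{eq:rho}
\end{equation}
In particular $\rho/(m+1)>h$ for small $\delta$, which forces $\theta>0$.

The AoI is at least the mean time from a stationary instant to the next admission. By Erlang's steady state,
\begin{equation}
\E[\Delta]\geq1+(1-r)\int_0^\infty\Big(\frac{\E[(V-x)^+]}{\rho}\Big)^mdx.\label{eq:first}
\end{equation}
Since $\min\{V,x\}\leq H+Jx$, we have $\E[(V-x)^+]\geq(\rho-h-\theta x)^+$. Integrating and using Bernoulli's inequality,
\begin{equation}
\E[\Delta]\geq1+\frac{(1-r)\rho}{\theta(m+1)}\Big(1-\frac h\rho\Big)^{m+1}\geq1+\frac{1-r}{\theta}\Big(\frac{\rho}{m+1}-h\Big).\label{eq:second}
\end{equation}

Suppose that $m$ stays bounded along a subsequence. Then so does $\rho$, by (\ref{eq:second}). But $\E[(V-\ell/2)^+]\geq\delta^2/2$, so (\ref{eq:first}) gives $\E[\Delta]\geq(1-r)(\ell/2)(\delta^2/(2\rho))^m\to\infty$, a contradiction. Hence $m\to\infty$.

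In System I, pass to a subsequence with $r\to\sigma\leq q$. Since $\iota$ is bounded, (\ref{eq:idle}) gives $m/\rho\to\sigma$ and $\pi_j\to(1-\sigma)\sigma^j$ for each $j$. Fatou's lemma gives $\sigma/(1-\sigma)\leq q$. Boundedness of the AoI and (\ref{eq:second}) give $\sigma>0$, and
\[
\liminf\E[\Delta]\geq1+\frac{1-\sigma}{\sigma}=\frac1\sigma\geq\frac{1+q}{q}.
\]
The limiting ratio to (\ref{eq:ctrl}) is at least $2(1+q)/(1+q^2)$, which equals $1+\sqrt2$ for $q=\sqrt2-1$.

In System II, $\theta\leq1$ gives $r\theta(1+\kappa)\leq q+\delta$. By (\ref{eq:rho}) and (\ref{eq:second}),
\[
\E[\Delta]\geq\frac{1-r}{r\theta}\Big(\frac{m(1-r)}{m+1}-rh\Big),\qquad\text{so}\qquad\liminf\E[\Delta]\geq\frac{(1+\kappa)(1-q)^2}{q}.
\]
The limiting ratio to (\ref{eq:ctrl}) is at least $2(1+\kappa)(1-q)^2/(1+q^2)$, which tends to $2+2\kappa$ as $q\to0$.

Given $\gamma<\Gamma(\kappa)$, choose the system and $q$ so that the limiting ratio exceeds $\gamma$, and then take $\delta$ small enough. This proves (c). \hfill\IEEEQED

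\subsection{One Gate per Source}

Let $p_i(s)$ be the probability that gate $i$ is open and some server is idle just before $s$. Choose horizons $T\to\infty$ along which each $T^{-1}\int_0^Tp_i(s)\,ds$ converges to some $q_i$, and let $q^*=\max_iq_i$. The arguments for (\ref{eq:q}) and (\ref{eq:lb}) apply along these horizons, with $q_i$ in place of $q$. Taking $z=0$ in (\ref{eq:lb}) shows that $q_i>0$, since $\tau_i$ is finite. We obtain
\[
\bar P\geq\sum_i\lambda_iq_iP_B\E[H_i]+P_{ID}q^*,\qquad\tau_i\geq\underline{\Delta}_i(q_i).
\]
Put $\sigma=q^*/(1+q^*)$ and $\sigma_i=q_i/\max\{1+q_i,1+\kappa'\}\leq\sigma$, and let $\lambda_i'=\lambda_i\sigma_i/\sigma$. Apply (\ref{eq:ubP}) and (\ref{eq:ubA}) to the system with these rates. The energy consumption rate is at most $\sum_i\lambda_i\sigma_i(P_B\E[H_i]+e_{ST})+P_{ID}q^*\leq\bar P$. The upper limit of user $i$'s AoI is at most $\int_0^\infty e^{-\sigma_i\lambda_iM_i(x)}dx$. By (\ref{eq:ratio}) with $(\sigma_i,q_i)$, this is at most $\Gamma(\kappa')\tau_i$. \hfill\IEEEQED

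\begin{thebibliography}{19}
\bibitem{xu} J.~Xu, X.~Wu, Q.~Huang, and P.~Sun, ``How should the server sleep? -- Age-energy tradeoff in sleep-wake server systems,'' arXiv:2204.12020, 2022.
\bibitem{huanggong} J.~Huang and J.~Gong, ``Age-energy trade-off in status update system with wake-up control,'' arXiv:2305.07221, 2023.
\bibitem{gonghuang} J.~Gong and J.~Huang, ``Age-energy analysis in multi-source systems with wake-up control and packet management,'' arXiv:2505.16073, 2025.
\bibitem{gong} J.~Gong, J.~Zhu, X.~Chen, and X.~Ma, ``Sleep, sense or transmit: Energy-age tradeoff for status update with two-thresholds optimal policy,'' arXiv:2108.06007, 2021.
\bibitem{bedewy} A.~M. Bedewy, Y.~Sun, R.~Singh, and N.~B. Shroff, ``Low-power status updates via sleep-wake scheduling,'' arXiv:2102.02846, 2021.
\bibitem{lazy} R.~D. Yates, ``Lazy is timely: Status updates by an energy harvesting source,'' in \emph{Proc. IEEE ISIT}, 2015.
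\bibitem{sun} Y.~Sun, E.~Uysal-Biyikoglu, R.~D. Yates, C.~E. Koksal, and N.~B. Shroff, ``Update or wait: How to keep your data fresh,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~11, 2017.
\bibitem{kam} C.~Kam, S.~Kompella, G.~D. Nguyen, and A.~Ephremides, ``Effect of message transmission path diversity on status age,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~3, 2016.
\bibitem{yatespar} R.~D. Yates, ``Status updates through networks of parallel servers,'' in \emph{Proc. IEEE ISIT}, 2018.
\bibitem{javani} A.~Javani, M.~Zorgui, and Z.~Wang, ``Age of information for multiple-source multiple-server networks,'' arXiv:2106.07247, 2021.
\bibitem{akar} N.~Akar and S.~Ulukus, ``Distribution of age of information in the Erlang loss system,'' arXiv:2609.39667, 2026.
\bibitem{talak} R.~Talak, S.~Karaman, and E.~Modiano, ``Can determinacy minimize age of information?'' arXiv:1810.04371, 2018.
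\bibitem{kadota} I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~26, no.~6, 2018.
\bibitem{sev} B.~A. Sevast'yanov, ``An ergodic theorem for Markov processes and its application to telephone systems with refusals,'' \emph{Theory Probab. Appl.}, vol.~2, no.~1, 1957.
\bibitem{takacs} L.~Tak\'acs, ``On Erlang's formula,'' \emph{Ann. Math. Statist.}, vol.~40, no.~1, 1969.
\bibitem{kelly} F.~P. Kelly, \emph{Reversibility and Stochastic Networks}. Wiley, 1979.
\bibitem{sonderman} D.~Sonderman, ``Comparing multi-server queues with finite waiting rooms, I: Same number of servers,'' \emph{Adv. Appl. Probab.}, vol.~11, no.~2, 1979.
\bibitem{last} G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{daley} D.~J. Daley and D.~Vere-Jones, \emph{An Introduction to the Theory of Point Processes}, vol.~I, 2nd~ed. Springer, 2003.
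\end{thebibliography}

\end{document}
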